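# Backpropagation Through Screened HardNet++: The Exact Rate of Gradient Explosion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-enforcement layers are trained end to end, but the guarantees for Screened HardNet++ concern only its forward pass. We ask whether its gradients stay bounded as the number $K$ of correction iterations grows. For affine constraints, they do at both ends of the screening scale, namely for Levenberg–Marquardt correction and for unscreened HardNet++. We show that for every margin strictly in between, the worst-case Jacobian norm is exactly $\varrho(\lambda)^K$. Here $\lambda$ is the squared norm of the constraint matrix divided by the damping, and $\varrho$ is an explicit algebraic function. It exceeds one at every damping, with $\varrho-1\sim\lambda^3/64$ for small $\lambda$ and $\varrho\sim\sqrt\lambda/4$ for large $\lambda$. At margin zero, one batch companion produces the same growth. The worst case can be approached throughout a ball of raw outputs on which the loss is nearly constant. Exponential growth also occurs arbitrarily close to the feasible set of a well-conditioned problem. Finally, refreshing the screened set only $N$ times preserves the forward guarantee and gives the sharp bound $(1+\lambda)^{N/2}$, independent of $K$. The upper bounds extend to nonlinear constraints.

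## 1 Introduction

HardNet++ (Goertzen et al., 2026a) moves a network output toward feasibility by damped steps on linearized constraints. The correction is active during training, so the gradient of the loss passes through all of its iterations. Screened HardNet++ (Goertzen et al., 2026b) makes these iterations cheaper by omitting inequalities that are far from their bounds. A margin $\delta\in[0,1]$ interpolates between keeping only violated rows and keeping every row. Its authors prove that screening preserves the decay of violations and universal approximation. They do not study its effect on the gradient.

Differentiation through iterative algorithms is well understood for contractions (Gilbert, 1992; Bolte et al., 2022). Bolte et al. also give a heavy-ball example in which the iterates converge while automatic differentiation diverges at a nondifferentiable point. The closest result to ours is due to Vansover-Hager et al. (2026), who show that mirror descent with a well-conditioned regularizer can be exponentially sensitive to its initialization. Their construction, like ours, uses a clock variable to drive a transverse instability. Suh et al. (2022) show that discontinuities bias the gradients of differentiable simulators. None of these results covers screening, where the objective and a discontinuous metric are both generated by the rows of one matrix.

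We determine the worst-case size of the backpropagated Jacobian exactly, for every depth and damping. Although both endpoints are stable, every intermediate margin is exponentially unstable, even when the damping is large enough for the forward guarantee to apply. We then show that the instability is neither confined to a thin set of raw outputs nor caused by ill-conditioning. We also give a modified screening rule with a sharp bound that does not depend on the depth.

The upper bound uses a quadratic certificate, as in performance estimation (Drori and Teboulle, 2014). A tensor-power construction shows that nothing is lost by multiplying this one-step bound $K$ times. This parallels the exactness of constant scalings for time-varying uncertainty in robust control (Shamma, 1994).

**Notation and conventions.** Vector norms are Euclidean, matrix norms are spectral, and $\preceq$ is the Loewner order. We write $\varepsilon>0$ for the damping and $G$ for a bound on the norm of the constraint Jacobian, and set
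$$\lambda=G^2/\varepsilon,\qquad \kappa=1+\lambda .$$
Until Section 4.1 the constraints are affine, $c(y)=Ay$, with nonzero rows $a_j^\top$, $\|A\|\le G$, and a nonempty feasible set.

## 2 Screened HardNet++ Background

The constraints are $b^l\le c(y)\le b^u$, with residual $r=\operatorname{ReLU}(c-b^u)-\operatorname{ReLU}(b^l-c)$. An inequality with half-width $s_j=(b^u_j-b^l_j)/2$ passes the screening test at $y$ if
$$\max\{b_j^l-c_j(y),\ c_j(y)-b_j^u\}\ge-\delta s_j. \tag{1}$$
Iteration $k$ retains all equalities and every inequality that passes (1) for some sample in the batch of size $B$. Let $\tilde J_k$ and $\tilde r_k$ be the retained rows of the constraint Jacobian and the residual. Starting from its raw output $y_0$, each sample is updated by
$$y_{k+1}=y_k-\tilde J_k^\top(\tilde J_k\tilde J_k^\top+\varepsilon I)^{-1}\tilde r_k. \tag{2}$$

We will refer to the following *forward guarantee* (Goertzen et al., 2026b, Section 4). Suppose that the constraints are feasible and $c$ is $C^1$ and $G$-Lipschitz. Suppose also that $V=\frac12\|r\|^2$ is $L$-smooth and satisfies $\|\nabla V\|^2\ge2\mu V$ with $0<\mu<L$. If $\varepsilon>L/2$ and all violated rows are retained, then $V(y_k)\le q^kV(y_0)$, where $q<1$ depends only on $G,L,\mu,\varepsilon$. Feasible affine constraints meet these assumptions when $\lambda<2$, with $L=G^2$ and $\mu$ supplied by the error bound of Hoffman (1952).

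### 2.1 The backward pass

For a given sample and iteration, each row has one of three *modes*:

- *violated*, which includes equalities;
- *held*, meaning satisfied but retained;
- *dropped*.

Let $Q_k^{\rm v}$ and $Q_k^{\rm h}$ be the sums of $a_ja_j^\top$ over the violated and held rows. A batch of raw outputs is *regular* if no inequality lies exactly on a bound or on a threshold of (1) at iterations $0,\dots,K-1$. Near a regular batch the modes are constant, and differentiating (2) gives
$$\mathcal D_K:=\frac{\partial y_K}{\partial y_0}=D_{K-1}\cdots D_0,\qquad D_k=(\varepsilon I+Q_k^{\rm v}+Q_k^{\rm h})^{-1}(\varepsilon I+Q_k^{\rm h}). \tag{3}$$
This is the matrix that backpropagation applies, in transposed form. Each $D_k$ is invertible, so almost every batch is regular.

Let $W_K$ be the supremum of $\|\mathcal D_K\|$ over all affine instances and regular batches, with $\lambda,\delta,B$ fixed and every inequality two-sided and screened. The step bound of Goertzen et al. (2026b, Appendix A.2) implies $W_K\le(1+\sqrt\lambda/2)^K$. It does not decide whether any growth occurs.

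## 3 Gradient Growth under Screening

### 3.1 The exact worst case

Define
$$\varrho(\lambda)=\frac{\lambda^2+8\lambda+8+\lambda\sqrt{\lambda^2+16\lambda+16}}{8(1+\lambda)^{3/2}}. \tag{4}$$

**Theorem 1 (Exact gradient growth).** *Let $\lambda>0$ and $K\ge1$.*

1. *If $\delta=0$ and $B=1$, then $W_K\le1$. If $\delta=1$, then $W_K\le\sqrt\kappa$.*
2. *In every other case, that is, if $0<\delta<1$, or if $\delta=0$ and $B\ge2$,*
$$W_K=\varrho(\lambda)^K,\qquad\text{and}\qquad \varrho(\lambda)>1 .$$

*The upper bound $\varrho(\lambda)^K$ holds for every sequence of row selections. It is approached by instances with $O(K)$ variables and $O(K^2)$ constraints.*

The proof is in Appendix A. Expanding (4) gives $\varrho=1+\lambda^3/64+O(\lambda^4)$ as $\lambda\to0$, and $\varrho\sim\sqrt\lambda/4$ as $\lambda\to\infty$. Thus, for large $K$, the worst-case gradient is bounded precisely when $\varepsilon$ is at least of order $G^2K^{1/3}$. No fixed damping suffices. Table 1 evaluates the bounds.

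| $\lambda$ | $\varrho(\lambda)$ | No screening, any $K$ | Screening, $K=100$ |
|---|---|---|---|
| 2 | 1.021 | $\le1.8$ | $7.6$ |
| 10 | 1.213 | $\le3.4$ | $2.5\times10^{8}$ |
| 100 | 2.658 | $\le10.1$ | $3\times10^{42}$ |

*Table 1: Worst-case Jacobian norms from Theorem 1.*

### 3.2 Growth on a ball of raw outputs

A Lipschitz function with small variation on a ball cannot have a large gradient everywhere on it. The screened layer is discontinuous, however, and backpropagation does not see its jumps.

**Theorem 2 (Large gradients for a nearly constant loss).** *Let $0<\delta<1$, $B=1$, $\lambda>0$, $K\ge1$ and $\xi>0$. There are an affine instance, a unit vector $g$, and a unit ball of raw outputs with the following properties. The loss $g^\top y_K$ varies by at most $\xi$ over the ball. At every regular point of the ball, its backpropagated gradient satisfies*
$$\|\mathcal D_K^\top g\|\ge\varrho(\lambda)^K-\xi .$$

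Averaging gradients over this ball does not help, since the proof shows that they are all close to one vector. The proof is in Appendix B.1.

### 3.3 Growth near the feasible set

The raw outputs used for Theorems 1 and 2 are far from feasible, and we do not control the conditioning of those instances. Neither feature is needed for exponential growth.

**Theorem 3 (Accurate raw outputs).** *Let $0<\delta<1$, $B=1$ and $\lambda>0$. There is $c(\lambda)>0$ such that, for every $K\ge1$, some affine instance has the following properties. Its $K+5$ rows are linearly independent, with smallest singular value at least $c(\lambda)G$. Every neighborhood of one of its feasible points contains regular raw outputs with*
$$\|\mathcal D_K\|\ge\Big(1+\frac{\lambda^3}{256\,\kappa^3}\Big)^K .$$

For $\lambda<2$, the violations on these instances decay geometrically at a rate independent of $K$, while the gradient grows geometrically. For small $\lambda$, the exponent is within a factor of about four of the global worst case. The proof is in Appendix B.2.

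## 4 Proposed Method: Staged Screening

The instability comes from satisfied rows that switch between held and dropped. We can limit these switches and still retain every violated row.

**Staged screening.** Choose refresh iterations $0=k_1<\dots<k_N<K$, and call the intervals they begin *stages*.

1. At each refresh, compute the retained set $\mathcal S$ from (1) and the batch union.
2. Until the next refresh, each sample applies (2) with the rows in $\mathcal S$ and the rows that it currently violates itself.

A row outside $\mathcal S$ that is violated only by a companion is not added. Each sample retains its own violated rows, so the forward guarantee is unchanged.

**Proposition 4 (Depth-independent gradient bound).** *Under staged screening, $\|\mathcal D_K\|\le\kappa^{N/2}$ for every $K$, $\delta$ and $B$. For $0<\delta<1$ and every $N$, the supremum over instances and stage lengths equals $\kappa^{N/2}$.*

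A single screening pass therefore has the same gradient bound as no screening. Refreshing at iterations $0,1,2,4,\dots$ gives at most polynomial growth in $K$.

### 4.1 Nonlinear constraints

**Corollary 5.** *Let $c$ be $C^2$, with $\|J_c\|\le G$ and $J_c$ Lipschitz with constant $\Lambda$. At regular points, the upper bounds in Theorem 1 and Proposition 4 hold after multiplication by*
$$\exp\Big(\frac{2\sqrt\kappa\,\Lambda}{\varepsilon}\sum_{k<K}\|r(y_k)\|\Big).$$

Under the forward guarantee, the sum is at most $\|r(y_0)\|/(1-\sqrt q)$, independently of $K$. Curvature then does not increase the exponential rate. Both results are proved in Appendix C.

## 5 Conclusion

Screening interpolates between two methods with bounded gradients, yet it can amplify gradients by the sharp factor $\varrho(\lambda)$ per iteration. Staged screening removes the dependence on depth, although it does not remove the discontinuities of the layer. Our lower bounds are worst-case results on instances that depend on $K$. We have run no experiments and do not claim that trained power-flow models attain these rates. The exact rate for raw outputs arbitrarily close to feasibility remains open.

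## Appendix A. Proof of Theorem 1

Dividing the constraints and their bounds by $\sqrt\varepsilon$ changes neither (1) nor (2). In all appendices we therefore take $\varepsilon=1$, so that $G^2=\lambda$.

### A.1 A sharp bound for one step

**Lemma 6.** *If $Q^{\rm v},Q^{\rm h}\succeq0$ and $Q^{\rm v}+Q^{\rm h}\preceq\lambda I$, then $D=(I+Q^{\rm v}+Q^{\rm h})^{-1}(I+Q^{\rm h})$ satisfies $\|D\|\le\varrho(\lambda)$. Equality holds for a $3\times2$ matrix $A_1$ with $A_1^\top A_1=\lambda I_2$ whose rows are, in order, violated, held and dropped.*

*Proof.* Put $t=\sqrt\kappa$. The number $\varrho$ in (4) is the larger root of
$$p(x)=4t^3x^2-(\kappa^2+6\kappa+1)x+4t .$$
Since $p(1)=-(t-1)^4<0$, we have $\varrho>1$. Define
$$R=\varrho^2,\quad \alpha=t-\varrho,\quad \beta=t\varrho-1,\quad \phi=\beta^2+R-1,\quad \psi=t\alpha-\beta .$$
Direct expansion gives
$$\beta-\varrho\alpha=R-1,\qquad \beta^2-\alpha^2=\lambda(R-1),\qquad \psi=\alpha^2-(R-1), \tag{5}$$
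$$2t\varrho\beta\psi-\lambda\phi=-\varrho\,p(\varrho)=0 . \tag{6}$$
For scalars $e,w$, let $\ell=(\phi w-R\psi e)/\kappa$ and $F=(R-1)(w^2-Re^2)$. We claim that
$$\begin{aligned}
\kappa(w-e)\ell-F&=(\beta w-\varrho\alpha e)^2,\\
(w-e)\ell-F&=\kappa^{-1}(\alpha w-\varrho\beta e)^2,\\
(\kappa w-e)\ell-F&=\beta^2(w-\varrho e/t)^2 .
\end{aligned} \tag{7}$$
On the left of the first line, the coefficients of $w^2$ and $e^2$ are $\beta^2$ and $R\alpha^2$. The coefficient of $-we$ is $\beta^2+R\alpha^2-(R-1)^2$, which equals $2\varrho\alpha\beta$ by (5).

For the second line, subtract $\lambda F=(\beta^2-\alpha^2)(w^2-Re^2)$ from the first and divide by $\kappa$.

For the third, add $\lambda e\ell$ to the first. The coefficient of $e^2$ becomes $R(\kappa\alpha^2-\lambda\psi)/\kappa=R\beta^2/\kappa$. By (6), the coefficient of $we$ becomes $-2\varrho\alpha\beta+2\varrho\beta\psi/t=-2\varrho\beta^2/t$. This proves (7).

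Now let $e,w$ be vectors and put $Q^{\rm d}=\lambda I-Q^{\rm v}-Q^{\rm h}\succeq0$. The equation $w=De$ is equivalent to
$$\kappa Q^{\rm h}(w-e)+Q^{\rm d}(w-e)+Q^{\rm v}(\kappa w-e)=0 . \tag{8}$$
The identities (7) remain valid when products are replaced by any symmetric bilinear form. Use $Q^{\rm h},Q^{\rm d},Q^{\rm v}$ in the three lines, respectively, and add. The terms containing $\ell$ cancel by (8), leaving
$$-\lambda(R-1)\big(\|w\|^2-R\|e\|^2\big)\ge0 . \tag{9}$$
Hence $\|D\|\le\varrho$.

For sharpness, the squares in (7) vanish when $w/e$ equals, respectively,
$$c_{\rm h}=\varrho\alpha/\beta,\qquad c_{\rm d}=\varrho\beta/\alpha,\qquad c_{\rm v}=\varrho/t .$$
Since $\beta,\phi>0$, equation (6) gives $\psi>0$, so $t\alpha>\beta>0$. Together with (5), this yields $c_{\rm v}<c_{\rm h}<1<c_{\rm d}$. Set
$$\zeta_{\rm v}=\kappa c_{\rm v}-1>0,\qquad \zeta_{\rm h}=\kappa(c_{\rm h}-1)<0,\qquad \zeta_{\rm d}=c_{\rm d}-1>0,$$
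$$\pi_{\rm v}=\frac{c_{\rm d}-c_{\rm h}}{\zeta_{\rm v}},\qquad \pi_{\rm h}=\frac{c_{\rm v}-c_{\rm d}}{\zeta_{\rm h}},\qquad \pi_{\rm d}=\frac{c_{\rm h}-c_{\rm v}}{\zeta_{\rm d}} .$$
The $\pi_i$ are positive, and $\sum_i\pi_i\zeta_i=\sum_i\pi_i\zeta_ic_i=0$.

In $\mathbb R^3$, take $e=(\sqrt{\pi_i})_i$ and $w=(c_i\sqrt{\pi_i})_i$. Let $\iota$ be the inclusion of their span into $\mathbb R^3$, written in an orthonormal basis of that span, and let $A_1=\sqrt\lambda\,\iota$. The left side of (8) is $\lambda\iota^\top(\zeta_i\sqrt{\pi_i})_i$. It vanishes because $(\zeta_i\sqrt{\pi_i})_i$ is orthogonal to $e$ and $w$. Thus $w=De$. Each square in (7) vanishes on its own row, so (9) is an equality. ∎

### A.2 Attaining the bound at every step

A *pattern* is an $m\times n$ matrix $A$ with $\|A\|^2<\lambda$, together with a mode for each row at each of $K$ steps. Its Jacobian $\mathcal D$ is the product (3).

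**Lemma 7.** *For every $0<\lambda'<\lambda$, there is a pattern with $n\le K+1$, $m=O(K^2)$ and $\|\mathcal D\|\ge\varrho(\lambda')^K$.*

*Proof.* Take $\iota$ and $D$ from Lemma 6 at $\lambda'$, and let $A=\sqrt{\lambda'}\,\iota^{\otimes K}$. Its rows are indexed by words of length $K$ in the three modes. At step $k$, give each row the mode in position $k+1$ of its word. Summing over the other positions and using $\iota^\top\iota=I$ gives
$$Q_k^{\rm v}=I\otimes\cdots\otimes Q^{\rm v}\otimes\cdots\otimes I,$$
with $Q^{\rm v}$ in position $k+1$, and likewise for $Q_k^{\rm h}$. Thus $\mathcal D=D^{\otimes K}$, which has norm $\varrho(\lambda')^K$.

To reduce the size, choose $e_0$ attaining this norm and let $e_{k+1}=D_ke_k$. Equivalently,
$$e_{k+1}-e_k+\sum_ja_jv_{jk}=0, \tag{10}$$
where $v_{jk}$ is $a_j^\top e_{k+1}$, $a_j^\top(e_{k+1}-e_k)$ or $0$ for a violated, held or dropped row. Projecting every $a_j$ onto the span of $e_0,\dots,e_K$ preserves (10) and the norm bound. We may therefore assume $n\le K+1$.

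The tuples $(a_ja_j^\top,a_jv_{j0},\dots,a_jv_{j,K-1})$ now lie in a space of dimension $O(K^2)$. By Carathéodory's theorem for cones, their sum is a combination of $O(K^2)$ nonzero ones with weights $\omega_j>0$. Keeping only those rows, scaled by $\sqrt{\omega_j}$, preserves both $A^\top A$ and (10). ∎

### A.3 Realizing a pattern by the screening test

Call a pattern *local* if no row is violated at one step and dropped at another.

**Lemma 8.** *Suppose that $0<\delta<1$ and $B=1$, or that $\delta=0$ and $B=2$. Fix a pattern and $\xi>0$. Then there are a feasible instance, with $O(K)$ additional variables and equalities, and a regular batch whose first sample follows the pattern and has $\|\mathcal D_K\|\ge\|\mathcal D\|-\xi$.*

*In the first case there are exactly $K+1$ additional variables and equalities. If the pattern is also local, then $0$ is feasible, and scaling the raw output by any factor in $(0,1]$ preserves all modes.*

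*Proof.* First let $0<\delta<1$ and $B=1$. Put $Z=2\sqrt\lambda$ and take $s>2Z/\min\{\delta,1-\delta\}$. We assign bounds and target values $\hat u_k\in\mathbb R^m$ as follows.

- A row that is never dropped gets bounds $[-2s,0]$. Its target is $Z$ when violated and $-Z$ when held.
- Any other row gets bounds $[\delta s-2s,\delta s]$, so that it is dropped on $(-2(1-\delta)s,0)$. Its target is $-Z$ when dropped, $Z$ when held, and $\delta s+Z$ when violated.

Each target has the required mode and is at distance at least $Z$ from the bounds and thresholds. Set $\hat u_K=\hat u_{K-1}$. Let $P_k$ be the diagonal projector onto the retained rows, and regard $r$ as a function of the row values. Define
$$\hat y_0=0,\qquad \hat y_{k+1}=\hat y_k-A^\top\big[P_k(\hat u_{k+1}-\hat u_k)+r(\hat u_k)\big]. \tag{11}$$

We produce these targets with a clock. Let $\Gamma$ be diagonal with $K+1$ distinct entries in $[\sqrt\lambda/2,\sqrt\lambda)$, and put $\hat\sigma_k=(I+\Gamma^2)^{-k}\mathbf 1$. The vectors $\hat\sigma_0,\dots,\hat\sigma_K$ form a Vandermonde basis. Hence some matrix $C$ satisfies $C\hat\sigma_k=\hat u_k-A\hat y_k$ for $0\le k\le K$.

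The instance has variables $(y,z)$. It imposes the chosen bounds on $Ay+\eta Cz$, together with the equalities $\Gamma z=0$. The origin is feasible, and the constraint matrix has squared norm below $\lambda$ for small $\eta>0$. Start at $(0,\hat\sigma_0/\eta)$. Writing $\sigma=\eta z$ and $u=Ay+C\sigma$, the update (2) becomes
$$\begin{gathered}
y_{k+1}-y_k+A^\top v_k=0,\qquad (I+\Gamma^2)\sigma_{k+1}-\sigma_k+\eta^2C^\top v_k=0,\\
v_k=P_k(u_{k+1}-u_k)+r(u_k).
\end{gathered} \tag{12}$$
With the modes fixed, this is a linear system for $(y_{k+1},\sigma_{k+1})$ that depends continuously on $\eta$. At $\eta=0$ it is block triangular, with invertible diagonal blocks $I+A^\top P_kA$ and $I+\Gamma^2$. By (11), its solution is then $(\hat y_{k+1},\hat\sigma_{k+1})$.

By induction on $k$, for small $\eta$ the row values are close to their targets and (1) produces the prescribed modes. The product (3) depends only on the modes and the constraint matrix. It therefore tends to $\operatorname{diag}(\mathcal D,(I+\Gamma^2)^{-K})$ as $\eta\to0$.

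For a local pattern, every violated bound is zero, so the iteration with these modes is linear. Every inequality value lies in $(-2Z,0)$ or $(0,2Z)$, where its mode depends only on its sign. This proves the scaling assertion.

For $\delta=0$ and $B=2$, use bounds $[-2s,0]$ with $s>Z$. Give the first sample target $Z$ on the rows to be violated and $-Z$ elsewhere. Give the companion target $Z$ on the rows to be held and $-Z$ elsewhere. Their union is the prescribed retained set. Use a separate clock block for each sample, and start each sample at zero in the other's block. The same argument applies to both samples. ∎

### A.4 Completion of the proof

Lemma 6 gives $W_K\le\varrho(\lambda)^K$. Lemmas 7 and 8, with $\lambda'\uparrow\lambda$ and $\xi\downarrow0$, give the reverse inequality. Larger batches are obtained by repeating a sample.

If $\delta=0$ and $B=1$, no row is held at a regular point, so $\|D_k\|=\|(I+Q_k^{\rm v})^{-1}\|\le1$. If $\delta=1$, put $M=I+A^\top A$. Then $M^{1/2}D_kM^{-1/2}=I-M^{-1/2}Q_k^{\rm v}M^{-1/2}$ has norm at most one. Since $I\preceq M\preceq\kappa I$, we get $\|\mathcal D_K\|\le\sqrt\kappa$. ∎

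## Appendix B. Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

We may assume $\xi<1$. Take a pattern from Lemma 7 with $\|\mathcal D\|\ge\varrho(\lambda)^K-\xi/2$. We add very short rows whose jumps cancel every perturbation of the forward trajectory, while barely affecting (3).

Let $h=\xi/(8\kappa\sqrt n)$. For each $k<K$, diagonalize
$$I+Q_k^{\rm h}=\sum_{i=1}^n\nu_{ki}q_{ki}q_{ki}^\top,\qquad 1\le\nu_{ki}\le\kappa,$$
with orthonormal $q_{ki}$. For each $k$, each $i$, and each $\theta\in h(\mathbb Z+\frac12)\cap[-2,2]$, add a *relay* row $\gamma q_{ki}^\top$ with bounds $[\delta s-2s,\delta s]$. Its target is
$$-Z\ \text{ before step }k,\qquad -\gamma\theta\ \text{ at step }k,\qquad -\gamma\theta+h\nu_{ki}/\gamma\ \text{ afterwards}.$$

Choose $\gamma>0$ so small that the enlarged matrix has squared norm below $\lambda$, the relays' total Gram matrix has norm at most $\xi/8$, and each final target exceeds $Z$. Then choose $s$ so large that each final target is also below $\delta s-Z$. At its targets, a relay is dropped before step $k$, held afterwards, and held at step $k$ exactly when $\theta<0$. Apply (11) and the clock construction to the enlarged matrix, still denoted by $A$.

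Take any raw output in the unit ball about $(0,\hat\sigma_0/\eta)$, and record the modes of its trajectory. Let $y_k^\circ$ solve (12) at $\eta=0$ with those modes, starting from the same $y_0$ and from $\hat\sigma_0$. Put $e_k=y_k^\circ-\hat y_k$. There are finitely many mode sequences, counting upper and lower violations separately. Hence, uniformly over the ball as $\eta\to0$,
$$y_k=\hat y_k+e_k+o(1),\qquad u_k=\hat u_k+Ae_k+o(1).$$
Take $\eta$ so small that the second error is below $\min\{\gamma h/2,\sqrt\lambda\}$.

Suppose $\|e_k\|\le1$, which holds for $k=0$. All rows other than the relays of step $k$ are then within $Z$ of their targets and have their target modes. Relay $(k,i,\theta)$ is held if $q_{ki}^\top e_k\ge\theta+h/2$ and dropped if $q_{ki}^\top e_k\le\theta-h/2$. Consequently,
$$\chi_i:=h\sum_\theta\big(\mathbf 1[\text{relay }(k,i,\theta)\text{ is held}]-\mathbf 1[\theta<0]\big)$$
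satisfies $|\chi_i-q_{ki}^\top e_k|\le h$.

Let $E$ be the Gram matrix of the held relays. Subtracting (11) from (12) at $\eta=0$ gives
$$(I+Q_k^{\rm v}+Q_k^{\rm h}+E)\,e_{k+1}=Ee_k+\sum_i\nu_{ki}q_{ki}\big(q_{ki}^\top e_k-\chi_i\big),$$
where $Q_k^{\rm v},Q_k^{\rm h}$ refer to the original rows. The matrix on the left is at least $I$, so
$$\|e_{k+1}\|\le\xi/8+\kappa\sqrt n\,h=\xi/4 .$$
This closes the induction. For small $\eta$, the $y$-block of every corrected output is thus within $\xi/2$ of $\hat y_K$.

The original rows follow the pattern throughout the ball. The relays change each Gram matrix by $O(\gamma^2)$, whatever their modes. Choosing first $\gamma$ and then $\eta$ small enough, the first $n$ rows of $\mathcal D_K$ are within $\xi/2$ of $[\,\mathcal D\ \ 0\,]$ at every regular point. Take $g$ to be a top left singular vector of $\mathcal D$, padded with zeros. ∎

### B.2 Proof of Theorem 3

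Let $b=\sqrt\lambda/2$ and $d=b^3/(2+6b^2)$, and consider the four rows
$$a=(d,b),\qquad a'=(d,-b),\qquad f=(b,b),\qquad f'=(b,-b).$$
Since $d\le b/6$, their Gram matrix $\operatorname{diag}(2d^2+2b^2,4b^2)$ is at most $\lambda I$. At even steps, let $a$ be violated, $a'$ and $f$ held, and $f'$ dropped. At odd steps, exchange the primed and unprimed rows. No row is both violated and dropped.

The even-step Jacobian is
$$D=I-M^{-1}aa^\top,\qquad M=\begin{pmatrix}1+2d^2+b^2&b^2\\ b^2&1+3b^2\end{pmatrix}.$$
The odd-step Jacobian is $SDS$, where $S=\operatorname{diag}(1,-1)$. Thus $\mathcal D=S^K(SD)^K$.

We have $\operatorname{tr}(SD)=-a^\top SM^{-1}a$ and $\det(SD)=a^\top M^{-1}a-1\in(-1,0)$. The characteristic polynomial of $SD$ at $1$ is therefore
$$2d\,(M^{-1}a)_1=-2\Delta,\qquad \Delta=\frac{b^6}{4(1+3b^2)\det M}>\frac{\lambda^3}{256\,\kappa^3}.$$
So $SD$ has eigenvalues $\tau>1$ and $\tau'\in(-1,0)$ with $(\tau-1)(1-\tau')=2\Delta$. Hence $\tau>1+\Delta$.

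Shrink the four rows slightly and append the columns $\omega I_4$. Extend $S$ by exchanging the new coordinates of primed and unprimed rows. The identity $\mathcal D=S^K(SD)^K$ persists. By continuity, for a small shrinkage and a small $\omega>0$, both depending only on $\lambda$, we have $\|A\|^2<\lambda$ and the spectral radius of $SD$ still exceeds $1+\lambda^3/(256\kappa^3)$.

Apply Lemma 8 to this local pattern, and scale the raw output toward the feasible point $0$. As $\eta\to0$, the constraint matrix tends to $\operatorname{diag}(A,\Gamma)$, whose smallest singular value is at least $\min\{\omega,\sqrt\lambda/2\}$. This lower bound does not depend on $K$. ∎

## Appendix C. Proofs for Staged Screening

### C.1 Proof of Proposition 4

Within a stage, let $M=I+\sum_{j\in\mathcal S}a_ja_j^\top$. Let $X_k$ and $Y_k$ be the Gram matrices of the sample's violated rows inside and outside $\mathcal S$. Then $D_k=(M+Y_k)^{-1}(M-X_k)$, so
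$$M^{1/2}D_kM^{-1/2}=\big(I+M^{-1/2}Y_kM^{-1/2}\big)^{-1}\big(I-M^{-1/2}X_kM^{-1/2}\big).$$
Both factors have norm at most one, because $Y_k\succeq0$ and $0\preceq X_k\preceq M$. Each stage is therefore nonexpansive in the $M$-norm and has Euclidean norm at most $\sqrt\kappa$.

For sharpness, we turn a vector by many small projections, as in the Zeno effect (Misra and Sudarshan, 1977). Fix $\zeta\in(0,1)$ and integers $p,T\ge1$. In the plane, let $n_l$ be a unit normal to the line at angle $l\pi/(2p)$. Use the rows $\sqrt{\zeta\lambda/p}\,n_l$ for $1\le l\le2p$, and the two coordinate rows scaled by $\sqrt{(1-\zeta)\lambda}$. Their Gram matrix is $\lambda I$.

In the first stage, hold the first coordinate row, drop the second, and retain all the rows $n_l$. Then $M=\operatorname{diag}(\kappa,1+\zeta\lambda)$. Let $n_1,\dots,n_p$ be violated one at a time, each for $T$ steps. As $T\to\infty$, the $l$th group of steps tends to the $M$-orthogonal projection onto the $l$th line.

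Consecutive lines have $M$-angle $O(1/p)$, so these $p$ projections multiply the $M$-norm of $(1,0)$ by $1-O(1/p)$. They carry it to a multiple of $(0,1)$ with Euclidean length
$$(1-O(1/p))\sqrt{\kappa/(1+\zeta\lambda)} .$$
Let each later stage be the previous one rotated by $\pi/2$. Sending $T\to\infty$, then $p\to\infty$, and then $\zeta\to0$ makes the amplification of $(1,0)$ over $N$ stages tend to $\kappa^{N/2}$.

Shrink the rows slightly and apply Lemma 8, repeating the sample if $B>1$. The retained set is constant within each stage, so the resulting trajectory is also a trajectory of staged screening. ∎

### C.2 Proof of Corollary 5

Let $\Phi(X)=X^\top(XX^\top+I)^{-1}$. Its singular values have the form $x/(1+x^2)$, so $\|\Phi(X)\|\le1/2$. Its derivative in a direction $Y$ is
$$(X^\top X+I)^{-1}Y^\top(XX^\top+I)^{-1}-\Phi(X)Y\Phi(X),$$
which has norm at most $\frac54\|Y\|$. The Jacobian of (2) therefore equals the matrix $D_k$ in (3), formed from the rows of $J_c(y_k)$, plus a remainder of norm at most $\frac54\Lambda\|r(y_k)\|$. Multiplying the one-step bounds proves the extensions of $\varrho^K$ and of the bound for $\delta=0$, $B=1$.

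Within a stage, the matrix $M$ of Appendix C.1 now depends on $y_k$. Since $\|y_{k+1}-y_k\|\le\|r(y_k)\|/2$,
$$\|M_{k+1}-M_k\|\le\sqrt\lambda\,\Lambda\|r(y_k)\| .$$
As $M_k\succeq I$, passing from the $M_k$-norm to the $M_{k+1}$-norm costs a factor of at most $\exp(\frac12\sqrt\lambda\,\Lambda\|r(y_k)\|)$. The remainder has $M_k$-operator norm at most $\frac54\sqrt\kappa\,\Lambda\|r(y_k)\|$. Each step thus contributes at most $\exp(2\sqrt\kappa\,\Lambda\|r(y_k)\|)$. The case $\delta=1$ is a single stage. Undoing the normalization replaces $\Lambda\|r\|$ by $\Lambda\|r\|/\varepsilon$. ∎
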